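# Locating many semi-obnoxious covering facilities among few repelling regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several facilities are to be located in the Euclidean plane, close to the customers they serve and far from a repelling polygonal region, so that the smallest quadratic margin is maximal. Let the region have $h$ connected components and let $M$ be the input size. For any number of facilities, one can decide in time $M^{O(\sqrt h)}$ whether the optimal margin is positive and, if it is, compute it exactly. The exponent cannot be lowered to $o(\sqrt h)$ unless $k$-cliques in $\nu$-vertex graphs can be found in time $f(k)\nu^{o(k)}$. When negative margins are admitted, the problem is NP-hard already for $h=1$. The two bounds in $\sqrt h$ also hold for covering interior points of a polygon with $h\ge1$ holes by the fewest balls contained in it.

**Keywords:** Continuous location; Multifacility location; Semi-obnoxious facility; Margin maximization; Parameterized complexity

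## 1. Introduction

A transmitter or a siren should reach its users without affecting certain protected areas. Plastria, Gordillo and Carrizosa [13] model this by maximizing the margin $r_-^2-r_+^2$, where $r_+$ is the distance from the facility to its farthest customer and $r_-$ is the distance to a union of repelling polygons. They solve the single-facility problem in polynomial time, and expect that heuristics will be needed for several facilities.

This expectation is natural, since the planar $p$-center problem is NP-hard without any repelling region [11]. We ask whether repulsion can make the multifacility problem *easier*, and which feature of the repelling region decides its difficulty.

For positive margins the answer is the number $h$ of connected components of the region. The problem is solvable in time $M^{O(\sqrt h)}$, whatever the numbers of facilities, polygons and vertices (Theorem 8). The order of the exponent is optimal relative to the Clique problem (Theorem 10). The sign restriction cannot be dropped unless P = NP (Theorem 12), although the single-facility method of [13] handles both signs.

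We know of no earlier exact treatment of this model. The closest results compare with ours as follows.

- Katz and Morgenstern [8] cover points by the fewest balls contained in a simple polygon in polynomial time. Kaplan, Katz, Morgenstern and Sharir [7] do so in almost linear time, and also treat narrow annuli. These are problems with margin zero. Our method is much slower on simple polygons, but it allows any number of holes and optimizes the margin. It also handles prescribed sites with opening costs and penalties for unserved customers.
- Marx and Pilipczuk [10] select $p$ out of a given family of balls to cover the most points in time $M^{O(\sqrt p)}$. From them we take the idea of enumerating short separators of a plane graph defined by the unknown solution. Our exponent does not involve $p$, which may equal the number of customers even when $h=1$.
- Covering blue points by the fewest balls that avoid red points, the class cover problem, has a polynomial approximation scheme [1]. Its analogue for boxes is W[1]-hard in the number of boxes [6], by a reduction with unboundedly many red points. We obtain W[1]-hardness for balls even when the number of red points is also a parameter.
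- Push–pull models with unserved customers were studied for one facility in [12].

Section 2 gives the model. Section 3 shows that every solution with nonnegative margins can be split recursively along boundaries with short descriptions. This leads to the algorithm of Section 4. Hard instances are constructed in Section 5.

## 2. The model

### 2.1. The basic aim

Let $G_+$ be a set of $n$ customers in the plane, and let $G_-$ be a nonempty finite family of compact convex polygons, possibly reduced to segments or points. The polygons may touch or overlap. Their union $S$ contains no customer and has $h$ connected components. The data are rational, with total encoding length $M$. No general position is assumed.

We must locate at most $p$ facilities, where $p$ is part of the input, and allocate each customer to one of them. Every facility has its own radii $r_+$ and $r_-$, and the least of the margins $r_-^2-r_+^2$ is to be maximized. A positive value means that all the closed service balls avoid $S$.

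The number of facilities needed for this is not bounded in terms of $S$. For example, let three rectangles form a long narrow channel closed at one end. Customers placed along its axis, farther apart than its width and away from its open end, need one facility each.

### 2.2. The optimization problem

Put $r_-(x)=\min_{y\in S}\|x-y\|$ and
$$\phi(x,z)=r_-(x)^2-\|x-z\|^2 .$$
Then
$$\phi(x,y)\le 0\quad\text{for all } x\in\mathbb R^2,\ y\in S. \tag{1}$$
Each customer $a$ is best allocated to a facility maximizing $\phi(\cdot,a)$. The optimal margin is therefore
$$\Delta_p=\sup_{x_1,\dots,x_p\in\mathbb R^2}\ \min_{a\in G_+}\ \max_{1\le j\le p}\phi(x_j,a), \tag{2}$$
which may be $+\infty$. For $p=1$ this is Problem (10) of [13].

We will reduce (2) to a discrete problem of independent interest. A finite set $D$ of sites is given, with opening costs $c_x\ge0$. Each customer has a required margin $\delta_a\ge0$ and a penalty $w_a\ge0$, and several customers may share a position. A site $x$ *serves* $a$ if $\phi(x,a)\ge\delta_a$. Write $C(X)$ for the set of customers served by some site of $X$, and extend $c$ and $w$ additively to sets. The problem is
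$$\min\{\,c(X)+w(G_+\setminus C(X)) : X\subseteq D,\ |X|\le p\,\}. \tag{3}$$
Sites in $S$ serve nobody and are discarded. We may assume $p\le|D|$.

## 3. Structure of the solutions

We first fix some objects that depend only on the instance of (3).

For each $x\in D$ choose a nearest point $y_x\in S$, called its *foot*. Triangulate $S$ so that all feet are vertices, and take a spanning tree of the edges of each component. Take also a triangle $\Theta$ containing $S\cup G_+$ in its interior, and regard its corners as three one-vertex trees. These $h+3$ trees form a plane forest $\Gamma$.

Root each tree, and let $\gamma(v)$ be the path from a vertex $v$ to its root. Let $V$ consist of the vertices of $\Gamma$ and the positions of the customers. All these objects can be built in polynomial time.

Now consider any $X\subseteq D$, ordered arbitrarily. Allocate each $a\in C(X)$ to the first $x\in X$ that maximizes $\phi(x,a)$. This site serves $a$. Let $Q_x$ be the set of customers allocated to $x$. Deleting the sites with $Q_x=\emptyset$ changes neither $C(X)$ nor the allocation, so we assume there are none. With $CH$ denoting the convex hull, put
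$$P_x=CH(Q_x\cup\{y_x\}),\qquad K_x=P_x\setminus\{y_x\}.$$

**Theorem 1.** *The sets $K_x$, $x\in X$, are convex, pairwise disjoint, and disjoint from $S$.*

**Proof.** Since all $\delta_a\ge0$, the set $P_x$ lies in the closed ball $B(x,r_-(x))$. The foot $y_x$ is an extreme point of this ball, so $K_x$ is convex. By strict convexity of the ball, a point of $K_x$ on its boundary belongs to $Q_x$. Neither $Q_x$ nor the interior of the ball meets $S$. Hence $K_x\cap S=\emptyset$.

Let $x$ precede $x'$. The function $g(z)=\phi(x,z)-\phi(x',z)$ is affine. The allocation rule gives $g\ge0$ on $Q_x$ and $g<0$ on $Q_{x'}$. Since $\phi(x,y_x)=\phi(x',y_{x'})=0$, (1) gives $g(y_x)\ge0\ge g(y_{x'})$. Thus $g\ge0$ on $K_x$. Every point of $K_{x'}$ is a convex combination with positive weight on $Q_{x'}$, so $g<0$ on $K_{x'}$. □

In the language of [2], the quadratic margin allocates customers by a power diagram, and the cell of each facility contains its foot. So all served customers can be tied to $S$ by segments that do not cross.

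**Definition 2.** Draw $\Gamma$ and the sides of $\Theta$. For each $x\in X$ draw the sides of $P_x$ and the segments $[a,y_x]$, $a\in Q_x$, subdivided at the points of $Q_x$ on them. By Theorem 1 this is a plane graph. Complete it, without new vertices, to a triangulation $T$ of $\Theta$.

Let $F$ consist of $\Gamma$ and the edges on the segments $[a,y_x]$. It is a spanning forest of $T$ with $h+3$ rooted trees. The path $\pi(u)$ in $F$ from $u$ to its root is $\gamma(u)$ if $u\in\Gamma$. If $u\in Q_x$, it is $[u,y_x]$ followed by $\gamma(y_x)$.

For a set $W$ of triangles of $T$, let $\overline W$ be their closed union. Let $\partial W$ be the set of edges belonging to exactly one triangle of $W$, and put $E_W=\partial W\setminus F$. The edges of $\partial W$ make up the boundary of $\overline W$.

**Theorem 3.** *There is an integer $\omega=O(\sqrt h)$, depending only on $h$, with the following property. The set of all triangles of $T$ can be split recursively into two nonempty parts, down to single triangles, so that every set $W$ that occurs has $|E_W|\le\omega$.*

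**Proof.** Let $H$ be the graph on the triangles of $T$ in which two triangles are adjacent when they share an edge outside $F$. It is planar and has maximum degree at most three. It is connected because a forest does not disconnect the interior of $\Theta$.

If $T$ has $t$ vertices, it has $2t-5$ triangles and $3t-9$ inner edges, of which $t-h-3$ lie in $F$. So $H$ has $2t-6+h$ edges and is a tree with $h$ additional edges. Repeatedly deleting nodes of degree one and suppressing nodes of degree two leaves a planar multigraph with at most $2h$ nodes. A planar graph on $j$ nodes has treewidth $O(\sqrt j)$ [5, Chapter 7]. Undoing the two operations does not raise the treewidth above the larger of its old value and two. Hence $H$ has a tree decomposition with bags of size at most $\theta=O(\sqrt h)$.

Root this decomposition. For each triangle, attach a new leaf, with that triangle as its bag, to a bag containing it. Make the tree binary by duplicating bags. For a node $s$, let $W_s$ be the set of triangles whose new leaves lie in the subtree of $s$. The distinct nonempty sets $W_s$ form a recursive splitting.

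Consider an edge of $H$ with exactly one end in $W_s$. Some bag contains both ends. Wherever that bag lies, one of the ends occurs in bags both inside and outside the subtree of $s$, and therefore belongs to the bag of $s$. So there are at most $3\theta$ such edges. Counting also the sides of $\Theta$, we may take $\omega=3\theta+3$. □

The boundary $\partial W$ may still be long. We next show that the set of customers it encloses has a short description that does not refer to $T$. We write $\oplus$ for symmetric difference.

**Definition 4.** Fix a nonvertical direction parallel to no line through two points of $V$. Let $\tilde a$ be the customer $a$ displaced infinitesimally in that direction. The *shadow* of a segment with ends in $V$ is the set of customers $a$ for which the upward vertical ray from $\tilde a$ meets the segment. The shadow of a set of edges is the symmetric difference of their shadows. The rays avoid $V$, so subdividing a segment at points of $V$ preserves its shadow.

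A set of customers is *elementary* if it is the shadow of a segment with ends in $V$ or of a path $\gamma(v)$. Let $\mathcal Z$ be the family of all sets
$$(A_1\oplus\dots\oplus A_j)\setminus C(Y),$$
where $0\le j\le5\omega$, the $A_i$ are elementary, $Y\subseteq D$ and $|Y|\le2\omega$.

The family $\mathcal Z$ does not depend on $X$. It can be listed in $(|V|+|D|+n)^{O(\sqrt h)}$ steps.

For a set $W$ of triangles, define
$$\begin{aligned}
G_W&=\{a\in G_+:\tilde a\in\overline W\},\\
X_W&=\{x\in X: K_x\text{ lies in the interior of }\overline W\},\\
Y_W&=\{x\in X: K_x\text{ meets the boundary of }\overline W\},\\
Z_W&=G_W\setminus C(Y_W).
\end{aligned}$$
The customers of $G_W$ lie in $\overline W$. Since each $K_x$ is connected,
$$K_x\cap\overline W\ne\emptyset\ \Longrightarrow\ x\in X_W\cup Y_W. \tag{4}$$

**Theorem 5.** *If $|E_W|\le\omega$, then $|Y_W|\le2\omega$ and $Z_W\in\mathcal Z$.*

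**Proof.** We first show that
$$\partial W=\bigoplus_{uv\in E_W}\bigl(\{uv\}\oplus\pi(u)\oplus\pi(v)\bigr). \tag{5}$$
The symmetric difference of the two sides is a subset of $F$ in which every vertex other than a root has even degree. A nonempty subset of the edges of $F$ has two vertices of degree one in the same tree, and at most one of them is a root. So the symmetric difference is empty.

By the parity of crossings, $G_W$ is the shadow of $\partial W$. Each term of (5) consists of at most three segments and two paths $\gamma(\cdot)$. Thus $G_W$ is a symmetric difference of at most $5\omega$ elementary sets.

It remains to bound $Y_W$. The sets $K_x$ are disjoint, so it suffices to show that for $x\in Y_W$ the set $K_x$ contains an end of an edge of $E_W$. Let $e\in\partial W$ meet $K_x$. By Theorem 1, $e$ is not an edge of $\Gamma$. Two cases remain.

- Suppose $e\in F$. By (5), $e$ lies on a segment $[u,y_{x'}]$, where $u\in Q_{x'}$ is an end of an edge of $E_W$. Theorem 1 forces $x'=x$, so $u\in K_x$.
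- Suppose $e\in E_W$. If an end of $e$ lies in $K_x$, we are done. If the relative interior of $e$ meets $K_x$, then $e\subseteq P_x$, because the sides of $P_x$ are unions of edges of $T$. One end of $e$ differs from $y_x$ and so lies in $K_x$. □

## 4. An algorithm to build an optimal solution

### 4.1. Case 1: finitely many sites

For $Z\subseteq G_+$ and $X\subseteq D$ put
$$\operatorname{val}(Z,X)=c(X)+w(Z\setminus C(X)).$$
The algorithm fills tables of sets $X^i(Z,q)\subseteq D$, for $Z\in\mathcal Z$ and $0\le q\le p$. Note that $G_+\in\mathcal Z$, since it is the shadow of the three sides of $\Theta$.

1. Set $X^0(Z,q)=\emptyset$.
2. For $i=1,\dots,2|V|$, let $X^i(Z,q)$ minimize $\operatorname{val}(Z,\cdot)$ among the sets
$$X^{i-1}(Z_1,q_1)\cup X^{i-1}(Z_2,q_2)\cup Y,$$
where $Z_1,Z_2\in\mathcal Z$, $Y\subseteq D$, $|Y|\le4\omega$ and $q_1+q_2+|Y|\le q$.
3. Return the best of the sets $X^{2|V|}(G_+,q)$, $0\le q\le p$.

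**Theorem 6.** *For nonnegative required margins, costs and penalties, the algorithm solves Problem (3) in $(|V|+|D|+n)^{O(\sqrt h)}$ arithmetic operations and comparisons.*

**Proof.** The bound follows from the size of $\mathcal Z$ and the number of choices of $Y$. Each $X^i(Z,q)$ has at most $q$ elements, so the output is feasible.

Apply Section 3 to an optimal solution $X$. We claim that every set $W$ of height at most $i$ in the splitting of Theorem 3 satisfies
$$\operatorname{val}\bigl(Z_W,X^i(Z_W,|X_W|)\bigr)\le c(X_W)+w(G_W\setminus C(X)). \tag{6}$$
The table entry exists by Theorem 5.

Let $W$ be a single triangle. Every $K_x$ contains a vertex of $T$, so $X_W=\emptyset$ and the entry is empty. By (4), each customer of $G_W\cap C(X)$ is allocated to a site of $Y_W$. Hence $Z_W\subseteq G_W\setminus C(X)$, and (6) holds.

Now let $W$ be split into $W_1$ and $W_2$, for which (6) holds with index $i-1$. The sets $X_{W_1}$ and $X_{W_2}$ are disjoint subsets of $X_W$. Put
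$$Y=X_W\setminus(X_{W_1}\cup X_{W_2}).$$
By (4), $Y\subseteq Y_{W_1}\cup Y_{W_2}$, so $|Y|\le4\omega$.

If $x\in Y_{W_1}$, then $K_x$ meets $\overline W$, but lies in the interior of neither $\overline{W_1}$ nor $\overline{W_2}$. The same holds for $x\in Y_{W_2}$. So (4) also gives
$$Y_{W_1}\cup Y_{W_2}\subseteq Y_W\cup Y. \tag{7}$$

Let $X_j=X^{i-1}(Z_{W_j},|X_{W_j}|)$ for $j=1,2$. The set $X'=X_1\cup X_2\cup Y$ is a candidate for $X^i(Z_W,|X_W|)$. A customer of $Z_W\setminus C(X')$ lies in some $G_{W_j}$ and is not served by $Y_W\cup Y$. By (7) it lies in $Z_{W_j}\setminus C(X_j)$. Therefore
$$\operatorname{val}(Z_W,X')\le \operatorname{val}(Z_{W_1},X_1)+\operatorname{val}(Z_{W_2},X_2)+c(Y).$$
Since $G_W$ is the disjoint union of $G_{W_1}$ and $G_{W_2}$, (6) follows.

The set $W$ of all triangles has height at most $2|V|$, and satisfies $Z_W=G_+$ and $X_W=X$. For this set, (6) shows that the output is optimal. □

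**Remark 7.** Problem (3) includes minsum objectives. Let $a$ incur a loss $g_a$ that is nonincreasing in its best margin and constant for negative margins, the same constant applying when no site is open. List the nonnegative values of $\phi(x,a)$, $x\in D$, as $v_1<\dots<v_s$, and put $v_0=-1$. Replace $a$ by $s$ copies with required margins $v_j$ and penalties $g_a(v_{j-1})-g_a(v_j)$. Their total penalty equals the loss up to an additive constant.

### 4.2. Case 2: free location in the plane

We use cylindrical algebraic decomposition [3, Chapters 5 and 11]. For rational polynomials of bounded degree in a fixed number of variables, it produces in polynomial time a cylindrical partition into cells on which all signs are constant. Each cell has a sample point of bounded algebraic degree, and samples project to samples. A formula in these polynomials that quantifies over the last variables has constant truth value on each cell in the space of the remaining variables.

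**Theorem 8.** *Each of the following can be done in time $M^{O(\sqrt h)}$, with $p$ part of the input.*

1. *Given a rational $\Delta\ge0$ as part of the input, find $p$ facilities with margin at least $\Delta$, or establish that none exist.*
2. *Decide whether $\Delta_p>0$. If so, compute $\Delta_p$, as an algebraic number or $+\infty$, together with optimal locations whenever the supremum in (2) is attained.*

**Proof.** The condition $\phi(x,a)\ge\Delta$ is expressed by
$$\forall y\ \bigl(y\in S\ \Rightarrow\ \|x-y\|^2-\|x-a\|^2\ge\Delta\bigr).$$
These formulas involve polynomials of degree at most two in the five variables $(\Delta,x,y)$. Compute a cylindrical decomposition for them in which $0$, and the prescribed value in part 1, are cells of the $\Delta$-axis.

Let $J\subseteq[0,\infty)$ be a cell of that axis, with sample $\Delta_J$. Let $D_J$ be the set of $x$-parts of the samples of the cells of $(\Delta,x)$-space above $J$. Each such cell projects onto $J$, and the set $\{a:\phi(x,a)\ge\Delta\}$ is constant on it. So the family of customer sets that one facility can serve is the same for all $\Delta\in J$. At $\Delta_J$ every member of this family is realized by a site of $D_J$.

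Solve (3) with $D=D_J$, $\delta_a=\Delta_J$, $c_x=0$ and $w_a=1$. The optimum is zero exactly when $p$ facilities can reach the margins in $J$, in which case we call $J$ feasible. This proves part 1.

For part 2, test all cells $J\subseteq[0,\infty)$. We have $\Delta_p>0$ exactly when some cell in $(0,\infty)$ is feasible. Then $\Delta_p$ is the right end of the last feasible cell. It is attained exactly when that cell is a point, and then (3) supplies the locations.

There are polynomially many cells and sites. Every geometric test involves a bounded number of algebraic numbers of bounded degree and polynomial length, so it takes polynomial time. The bound follows from Theorem 6. □

**Corollary 9.** *Given points in the interior of a polygon with $h\ge1$ holes, a minimum cover by balls contained in the polygon can be found in time $M^{O(\sqrt h)}$.*

**Proof.** Let $S$ be a large closed box minus the interior of the polygon. It has at most $h+1$ components. A ball containing one of the given points lies in the polygon exactly when its interior avoids $S$. Apply part 1 of Theorem 8 with $\Delta=0$ and $p=1,\dots,n$. □

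## 5. Hard instances

### 5.1. Many components

In the Grid Tiling problem one is given sets $R_{ij}\subseteq\{1,\dots,\nu\}^2$, for $1\le i,j\le k$, and must choose a pair from each. The choices at $(i,j)$ and $(i+1,j)$ must agree in the first coordinate. Those at $(i,j)$ and $(i,j+1)$ must agree in the second. Finding a $k$-clique in a $\nu$-vertex graph reduces in polynomial time to Grid Tiling with the same $k$ and $\nu$ [5, proof of Theorem 14.28].

As in [6], we state our lower bound directly in terms of Clique. Encoding values by small displacements of covering objects goes back at least to Marx [9]. Anchor points that hold balls near prescribed positions are also used in [4].

**Theorem 10.** *Deciding whether $\Delta_p>0$ is W[1]-hard with parameter $p+h$, even if $S$ consists of $2p$ disjoint squares, or of $6p$ points. An algorithm with running time $f(h)M^{o(\sqrt h)}$, $f$ computable, would find $k$-cliques in $\nu$-vertex graphs in time $f'(k)\nu^{o(k)}$, $f'$ computable. The same holds for deciding whether $p$ facilities can reach margin at least $0$.*

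**Proof.** We turn Grid Tiling into a flow problem on a honeycomb, and then represent the value on each edge by the position of one facility.

*Step 1: the flow problem.* Color the vertices of the honeycomb black and white, so that a black vertex $v$ has neighbors $v+d_1,v+d_2,v+d_3$, where $d_1+d_2+d_3=0$. Orient the edges from black to white. Give the faces a proper coloring $\chi$ with colors $0,1,2$.

The faces form a triangular lattice. We can thus choose $k^2$ *inner* faces $f_{ij}$ so that $f_{ij}$ is adjacent to $f_{i+1,j}$ and $f_{i,j+1}$. Let $U$ be the set of their vertices, and $E$ the set of edges with an end in $U$. An edge with only one end in $U$ is called *loose*. It borders no inner face.

Put $\Lambda=\nu^2+1$, and number the pairs by $1,\dots,\Lambda-1$. A *label* $\ell$ of $f_{ij}$ is the number of a pair in $R_{ij}$. All other faces have label $0$. A face $f$ with label $\ell$ has potential $2\ell\Lambda^{\chi(f)}$. The value of an edge is the potential on its left minus the potential on its right.

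This value determines both labels. Indeed, suppose $(\ell_1-\ell_1')\Lambda^{\chi_1}=(\ell_2-\ell_2')\Lambda^{\chi_2}$ with $\chi_1<\chi_2$. Then $\Lambda$ divides $\ell_1-\ell_1'$, so both differences vanish.

For $v\in U$, consider the labelings of its three faces that respect the Grid Tiling conditions among those faces. Let $\mathcal A_v$ be the set of resulting triples of edge values, indexed by the directions $d_1,d_2,d_3$. With $L=4\Lambda^3$, each such triple has sum zero and even entries of absolute value at most $L/2$.

Call $t\in\mathbb Z^E$ a *flow* if its triple $t(v)$ lies in $\mathcal A_v$ for all $v\in U$. A flow vanishes on loose edges. A Grid Tiling solution clearly gives a flow. Conversely, in a flow, adjacent vertices of $U$ give the same labels to their two common faces. Each inner face therefore gets a single label from its six vertices. Adjacent inner faces share a vertex, so these labels solve the Grid Tiling instance.

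*Step 2: the location instance.* Let $m_e$ be the midpoint of an edge $e$, and $B_e$ the ball with diameter $e$. The *poles* of $e$ are the ends of the diameter of $B_e$ perpendicular to $e$.

In the regular honeycomb with unit edges, take $e$ horizontal and $m_e=0$. The four adjacent edges have midpoints $(\pm\frac34,\pm\frac{\sqrt3}4)$, and all other midpoints have norm at least $\frac32$. It follows that every $B_e$ is at distance at least $\frac14$ from the poles of the other edges and from the vertices not on $e$. Fix once and for all rational vectors $d_i$ with sum zero, so close to the regular ones that these distances are at least $\frac15$.

Let $\epsilon=c_0/L^2$, where $c_0>0$ is a sufficiently small absolute rational constant. Put $L_e=\frac14$ for loose edges and $L_e=L$ for the other edges of $E$. For $e\in E$ with direction $d=d_i$, define
$$\lambda_e=1-\frac{3\epsilon}{2\|d\|^2},\qquad \rho_e=\frac{\lambda_e\|d\|}{2},\qquad \kappa_e=\frac{2\epsilon L_e}{\lambda_e\|d\|^2}.$$
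Let $d^\perp$ be $d$ rotated through a right angle. Give the point $m_e+\frac{\lambda_e}{2}(z_1d+z_2d^\perp)$ the *local coordinates* $(z_1,z_2)$, so that the local unit of length is $\rho_e$.

The instance has $p=|E|$ and the following elements.

- For each $e\in E$, two repelling squares: $[-\kappa_e,\kappa_e]\times[1,1+2\kappa_e]$ and its mirror image in the axis $z_2=0$. In the version with points, keep only the six points with $z_1\in\{0,\pm\kappa_e\}$ and $z_2=\pm1$.
- For each $e\in E$, a customer with local coordinates $(0,1-\kappa_e^2/2)$, called its *anchor*.
- For each $v\in U$ and each $\beta\in\mathbb Z^3\setminus\mathcal A_v$ with sum zero and all $|\beta_i|\le L+1$, a customer $a(v,\beta)=v+\epsilon b$, where $b$ solves $b\cdot d_i=\beta_i$ for $i=1,2,3$.

The instance is rational and of polynomial size, and $p=O(k^2)$. The squares and anchors lie within $O(c_0)$ of their poles, and $a(v,\beta)$ lies within $O(c_0)$ of $v$. So the squares are disjoint and contain no customer.

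For $|\tau|\le L_e$, let $x_e(\tau)=m_e+\epsilon\tau d/\|d\|^2$. Its local coordinates are $(\xi,0)$, where $\xi=\kappa_e\tau/L_e$. For a point $a$ with local coordinates $(z_1,z_2)$, put
$$\begin{aligned}
\psi_{e,\tau}(a)&=\rho_e^2-\|a-m_e\|^2+2(x_e(\tau)-m_e)\cdot(a-m_e)\\
&=\rho_e^2\,(1-z_1^2-z_2^2+2\xi z_1).
\end{aligned}$$
We have $\rho_e^2=\|d\|^2/4-3\epsilon/4+O(\epsilon^2)$. If $v\in U$ is an end of $e$, then $a(v,\beta)-m_e=\mp d/2+\epsilon b$, with the upper sign for black $v$. Substitution gives
$$\psi_{e,\tau}(a(v,\beta))=\epsilon\Bigl(\pm(\beta_i-\tau)-\tfrac34\Bigr)+O(\epsilon^2L^2). \tag{8}$$
Since $\epsilon^2L^2=c_0\epsilon$, we may assume that the error term in absolute value and the quantity $\|x_e(\tau)-m_e\|^2$ are both less than $\epsilon/16$.

*Step 3: a flow gives a positive margin.* Given a flow $t$, open the facilities $x=x_e(t_e)$, $e\in E$. Each has $|\xi|\le\kappa_e/2$. The open ball of radius $\rho_e$ about $x$ lies in the strip $|z_2|<1$ and within $O(c_0)$ of $B_e$, so it avoids all squares. Hence
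$$\phi(x,a)\ge\rho_e^2-\|x-a\|^2>\psi_{e,t_e}(a)-\epsilon/16 .$$
The squared local distance from $x$ to the anchor of $e$ is at most $\kappa_e^2/4+(1-\kappa_e^2/2)^2<1$. So the anchor has positive margin.

For a customer $a(v,\beta)$, the integer triples $\beta$ and $t(v)$ differ and have the same sum. Thus $\beta-t(v)$ has an entry at least $1$ and an entry at most $-1$. By (8), for either color of $v$, some edge at $v$ gives this customer a margin above $\epsilon/8$.

*Step 4: a nonnegative margin confines the facilities.* Suppose that $p$ facilities give every customer a margin at least $0$. Let $x$ serve the anchor of $e$, and let $(\xi,\zeta)$ be its local coordinates. Write $\kappa=\kappa_e$ and $g=\phi(x,\cdot)/\rho_e^2$. In local coordinates,
$$g(z_1,z_2)=g(0,z_2)+2\xi z_1-z_1^2. \tag{9}$$
For $z_1\in\{0,\pm\kappa\}$, the function $g(z_1,z_2)-(1-z_2^2)$ is affine in $z_2$. By (1) it is nonpositive at $z_2=\pm1$. Therefore
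$$g(z_1,z_2)\le1-z_2^2\qquad\text{for } z_1\in\{0,\pm\kappa\},\ |z_2|\le1. \tag{10}$$

At the height of the anchor we have $g(0,z_2)\ge0$ and $1-z_2^2\le\kappa^2$. Then (9) and (10) give $2\kappa|\xi|-\kappa^2\le\kappa^2$, that is, $|\xi|\le\kappa$. Put $\tau_e=L_e\xi/\kappa$, so that $|\tau_e|\le L_e$. Using (9), and (10) with $z_1=0$, we obtain
$$\phi(x,\cdot)\le\psi_{e,\tau_e}\quad\text{on the strip } |z_2|\le1. \tag{11}$$

The strictly concave function $g(0,\cdot)$ is nonnegative at the anchor and nonpositive at $\pm1$. So the ball $\{g\ge0\}$ meets the axis $z_1=0$ in a chord contained in $[-1,1]$, with midpoint $\zeta$. Its local radius is therefore at most $1-|\zeta|+\kappa$, and it lies within local distance $1+2\kappa$ of $m_e$.

By the separation in Step 2, $x$ serves no other anchor, and no customer $a(v,\beta)$ with $v\notin e$. As there are $p$ anchors, the facilities correspond bijectively to the edges of $E$.

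*Step 5: the displacements form a flow.* Let $t_e$ be an integer nearest to $\tau_e$. Then $|t_e|\le L$, and $t_e=0$ on loose edges.

The customers at the ends of $e$ lie in the strip of (11). By (8), the facility of $e$ can serve $a(v,\beta)$ only if $\pm(\beta_i-\tau_e)>\frac12$, and hence only if $\pm(\beta_i-t_e)>0$. Since all customers are served, none at a black vertex has $\beta\le t(v)$ componentwise, and none at a white vertex has $\beta\ge t(v)$.

Let $\sigma(v)$ be the sum of the entries of $t(v)$. Suppose that $\sigma(v)\ge1$ at a black $v\in U$. Lower the entries to obtain an integer triple $t'\le t(v)$ in $[-L,L]^3$ with sum $1$. The triples $t'-(1,0,0)$ and $t'-(0,1,0)$ have sum zero, and one of them has an odd entry. That one lies outside $\mathcal A_v$ and defines a customer with $\beta\le t(v)$, a contradiction.

So $\sigma\le0$ at the black vertices of $U$, and symmetrically $\sigma\ge0$ at the white ones. Because loose edges carry zero,
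$$\sum_{v\in U\text{ black}}\sigma(v)=\sum_{e\in E}t_e=\sum_{v\in U\text{ white}}\sigma(v).$$
Thus $\sigma$ vanishes on $U$. If some $t(v)$ were outside $\mathcal A_v$, then $a(v,t(v))$ would be an unserved customer. Hence $t$ is a flow.

A solvable Grid Tiling instance thus gives $\Delta_p>0$, while for an unsolvable one no placement reaches margin $0$. Steps 3 to 5 apply to both versions of $S$. Since $h\le6p=O(k^2)$, all the assertions follow. □

**Remark 11.** Taking the squares as holes in a large box shows that the exponent in Corollary 9 is optimal in the same sense. The version with points shows that class cover by balls is W[1]-hard in the number of balls plus the number of red points. In particular, the scheme of [1] cannot be improved to time $f(\varepsilon)M^{O(1)}$ unless FPT = W[1], since relative error $\varepsilon<1/p$ decides whether $p$ balls suffice.

### 5.2. Negative margins

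When the margin is negative, the segments $[a,y_x]$ may cross $S$, and Theorem 1 fails. No other method can avoid this difficulty unless P = NP.

**Theorem 12.** *With $p$ part of the input and no restriction on the sign, computing $\Delta_p$ is NP-hard even for $h=1$.*

**Proof.** There is a constant $\alpha>1$ such that approximating the optimal radius $r$ of the planar Euclidean $p$-center problem within a factor $\alpha$ is NP-hard [11]. We may assume that the customers are distinct integer points and that $p<n$, so $r\ge\frac12$.

Fix a rational $\delta\in(0,\frac12)$ with $1+4\delta^2<\alpha^2$. Take a closed square $\Sigma$ containing the unit balls about all customers. Obtain $S$ by removing from $\Sigma$ the open axis-parallel square of side $2\delta$ centered at each customer. Then $S$ is connected and is a union of polynomially many convex polygons.

If $x\notin\Sigma$ has projection $x'$ on $\Sigma$, then $r_-(x)=\|x-x'\|$ and
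$$\|x-a\|^2\ge\|x-x'\|^2+\|x'-a\|^2$$
for every customer $a$. So $\phi(x,a)\le\phi(x',a)$, and the facilities may be restricted to $\Sigma$. There $0\le r_-\le\delta$, which gives $-r^2\le\Delta_p\le\delta^2-r^2$. Consequently
$$r\le\sqrt{\delta^2-\Delta_p}\le\sqrt{r^2+\delta^2}\le\alpha r,$$
so $\Delta_p$ yields an approximation of $r$ within the factor $\alpha$. □

## 6. Conclusion and extensions

When the service balls can avoid the repelling region, the quadratic margin attaches the customer groups to that region without crossings. The multifacility problem is then polynomial for every fixed number $h$ of components, and $\sqrt h$ is the right order of the exponent relative to Clique. For prescribed sites, the same algorithm handles opening costs, individual nonnegative margins and unserved customers.

The constant in the exponent is large, and the algorithm has not been implemented. It remains open whether the almost linear time of [7] can be reached for margin maximization with a connected region.

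Theorem 12 uses a region with many vertices. It leaves open the case of negative margins with a single convex polygon. Other norms also call for a new argument, because Theorem 1 relies on the difference of two squared Euclidean distances being affine.
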